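# Personalized Recommendation under Anonymous Popularity Bias: Square-Root Regret and a Golden-Ratio Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Clicks reflect both the quality and the popularity of an item, and every click changes the latter. We ask how well a recommender can personalize with no model of this feedback. We assume the bias is *anonymous*: at equal click counts, a user's click probabilities differ across items in proportion to quality, up to known constants. These probabilities are bounded away from zero, but may otherwise depend arbitrarily on the user and the count. Users are i.i.d., quality belongs to a known finite class $\mathcal Q$, and regret is measured in the quality of displayed items.

With $K$ items, one display slot and a known horizon $T$, we obtain regret $\tilde O(\sqrt{KT(K+\log|\mathcal Q|)})$. When $\log|\mathcal Q|\ge K$, this is the optimal rate for contextual bandits with no bias at all. The same rate cannot hold at all horizons at once. Up to factors polynomial in $K$ and $\log(T|\mathcal Q|)$, a nondecreasing guarantee $R$ with $R(T)/T$ nonincreasing is attainable at all horizons if and only if $R(T)\,R(R(T))\ge T$. The optimal anytime exponent is therefore $(\sqrt5-1)/2\approx0.618$. Finally, if slates of up to two items compete for a click under a multinomial logit model, the optimal known-horizon exponent is $2/3$.

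## 1 Introduction

People follow one another. When download counts or votes are displayed, small early differences between items can grow into lasting ones [Salganik et al., 2006; Muchnik et al., 2013]. A recommender system that learns from clicks is part of this loop. Its recommendations create popularity, and popularity distorts the evidence behind its next recommendations.

Tennenholtz et al. [2023] cast this as a bandit problem in which clicks depend on quality and popularity, while welfare comes from quality. They proved that linear regret is unavoidable in general. They also gave a $\sqrt T$ guarantee under three conditions: the bias saturates, its saturation level is linear in known features, and those features vary sufficiently. Their ranker discards the data collected before saturation. This leaves open the case in which popularity keeps changing, its effect has an unknown form, and different users react to it differently.

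We study this case under a symmetry assumption. The impossibility example of Tennenholtz et al. uses two items whose popularity affects the same user differently. We require instead that users react to the *count*, whichever item it belongs to. This makes two items comparable at equal counts. However, a personalized recommender cannot keep counts equal, because some items suit many users and others suit few. It must compare a niche item today with a popular item as it was long ago, using whatever data it chose to collect then.

Our contributions are as follows. All of them assume i.i.d. users and a known finite quality class, and measure regret in displayed quality. Section 3 defines the model. Section 4 treats one display slot. It gives a ranker with $\sqrt T$ regret for a known horizon, without saturation, monotonicity, feature variability or a known link function. It also characterizes, up to logarithmic factors for fixed $K$, the regret guarantees that can hold at all horizons simultaneously. Section 5 shows that competition within a slate raises the rate. The resulting exponents of $T$ are:

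| Setting | Optimal exponent |
|---|---|
| One slot, known horizon | $1/2$ |
| One slot, all horizons at once | $(\sqrt5-1)/2$ |
| Logit slates of up to two items, known horizon | $2/3$ |

The last two lower bounds hold even for an additive logit model with bounded, nondecreasing popularity bias.

## 2 Popularity Feedback under Personalization

This section gives intuition only.

### 2.1 Comparisons across Time

Every item that reaches a million clicks once had a thousand. If the bias depends only on the user and the count, a popular item's early history can serve as a control for an item that now has a thousand clicks.

That history is short, and it may include few users from the niche item's audience. For a known horizon, this loss is offset by the small size of the audience. An item that suits a fraction $x$ of users reaches about $xT$ clicks. The first $xT$ clicks of a popular rival include about $x^2T$ of those users. The comparison then has error $1/\sqrt{x^2T}$, and over $xT$ visits this costs $\sqrt T$ for every $x$.

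### 2.2 Counts Cannot Be Revisited

The calculation above assumes that the popular item was shown to the right users early on. Suppose a ranker must keep its regret below $R(t)$ at all times $t$. By time $T$ it can give a seemingly inferior item only about $R(T)$ clicks. A popular item passes those counts within the first $O(R(T))$ rounds. During those rounds the ranker can afford about $R(R(T))$ exploratory displays.

A user segment of mass $R(T)/T$ is large enough to matter at time $T$, and there can be $T/R(T)$ such segments. Visiting each once requires
$$R(R(T))\gtrsim T/R(T).$$
Restarting the algorithm does not help, since a restart does not reset the counts.

## 3 Problem Definition

### 3.1 Setup

There are $K$ items. At round $t$ a user $u_t$ is drawn independently from an unknown distribution $P$ on $\mathcal U$. The ranker observes $u_t$, displays an item $I_t$, and observes a click $Y_t\in\{0,1\}$. Let $n_t(i)$ be the number of clicks on item $i$ before round $t$.

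Quality is an unknown member $q^*$ of a known finite class $\mathcal Q$ of functions $\mathcal U\times[K]\to[0,1]$. For $q\in\mathcal Q$, write
$$\pi_q(u)=\arg\max_i q(u,i),\qquad \Delta^q(u,i)=q(u,\pi_q(u))-q(u,i).$$
We abbreviate $\pi^*=\pi_{q^*}$ and $\Delta^*=\Delta^{q^*}$. All functions are measurable, and ties are broken by index.

### 3.2 User Choice Model

Given the past, the user and the displayed item, a click occurs with probability $F_{I_t}(u_t,n_t(I_t))$. The functions $F_i$ are unknown.

**Assumption 1 (Bounded click rate).** $F_i(u,n)\ge p>0$ for all $i,u,n$.

**Assumption 2 (Anonymity).** There are known $\alpha\in(0,1]$ and $\varepsilon\ge0$ such that, for all $u,n$ and all items with $D:=q^*(u,j)-q^*(u,i)\ge0$,
$$\alpha D-\varepsilon\ \le\ F_j(u,n)-F_i(u,n)\ \le\ D+\varepsilon .$$

The main case is $\varepsilon=0$. Nothing relates the click probabilities at different counts or for different users.

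A *logit instance* has
$$F_i(u,n)=z\big(q^*(u,i)+\beta(u,n)\big),\qquad z(x)=\frac{e^x}{1+e^x},$$
for an arbitrary $\beta:\mathcal U\times\mathbb N\to[-1,1]$. This is the one-slot additive model of Tennenholtz et al. with an anonymous popularity term. It satisfies both assumptions with $p=1/4$, $\alpha=1/10$ and $\varepsilon=0$. We call it *monotone* if every $\beta(u,\cdot)$ is nondecreasing.

### 3.3 Optimality Criterion

The regret is the quality lost against each user's best item:
$$\mathrm{Reg}(T)=\sum_{t\le T}\Delta^*(u_t,I_t).$$
A *profile* is a nondecreasing function $R:[1,\infty)\to[1,\infty)$ for which $R(x)/x$ is nonincreasing. Thus $R(Ax)\le AR(x)$ for $A\ge1$. Constants $R\ge1$ and powers $x^a$ with $0\le a\le1$ are profiles.

**Remark.** Tennenholtz et al. weight quality by click probability, which also rewards raising popularity for its own sake. Our criterion controls theirs under saturation. Consider a logit instance in which $\beta(u,n)$ is constant in $n$ for $n\ge n_{\rm sat}$. Any ranker displays an unsaturated item at most $Kn_{\rm sat}/p$ times in expectation. Moreover, $q\mapsto qz(q+\beta)$ is increasing and 2-Lipschitz on $[0,1]$. Their regret is therefore at most $2\,\mathbb E\,\mathrm{Reg}(T)+2Kn_{\rm sat}/p$.

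## 4 Overcoming Anonymous Popularity Bias

We first prove that the condition in Section 2.2 is necessary. We then construct a ranker that shows it is sufficient.

### 4.1 A Barrier for Anytime Rankers

Unobserved differences between users flatten a logit response. A better item shown to users who vary in their reaction to popularity can therefore have the same click rate as a worse item shown to users who react alike. Only a comparison at equal counts separates these cases, and the opportunity for it can be missed. Appendix A turns this into the following result.

**Theorem 1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $R$ be a profile and $T$ a positive integer with $R(T)R(R(T))<cT$. Then there are a user distribution and a class $\mathcal Q$, with $K=3$ and $|\mathcal Q|\le T$, for which every ranker has*
$$\Pr\big(\mathrm{Reg}(t)>R(t)\big)>1/20$$
*on some monotone logit instance and for some $t\le T$.*

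### 4.2 The Count-Matching Ranker

The ranker takes a profile $b$, called its *budget*, and a confidence level $\delta\in(0,1)$. It has three components. A bonus for unpopular items makes their counts grow. After each click, a randomized *probe* offers the clicked item to the next user. Finally, tests compare probes made at equal counts.

Epoch $m\ge1$ consists of the rounds $2^{m-1}\le t<2^m$. Set
$$L=\frac4\alpha,\quad \Gamma=64L^2,\quad B_m=b(2^m),\quad H_m=K+\log\frac{16m^3|\mathcal Q|}{\delta},\quad \tau_m=\frac{2^{12}m^2H_m}{\alpha^2}.$$
At the start of epoch $m$, let $N_m(i)$ be the largest power of two not exceeding $\max\{n_{2^{m-1}}(i),1\}$. For each *scale* $N\in\{2,4,\dots,2^{m-1}\}$, let $S_{m,N}=\{i:N_m(i)\ge N\}$. Also let
$$s_m(i)=\min\{1,B_m/N_m(i)\}.$$

**Algorithm 1 (Count-Matching Ranker).** At the start of epoch $m$, choose an admissible $\hat q_m\in\mathcal Q$, as defined below. If there is none, choose any member of $\mathcal Q$. Write $\hat\pi_m=\pi_{\hat q_m}$ and $\hat\Delta_m=\Delta^{\hat q_m}$. In each round $t$ of the epoch:

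1. Define the bonus and the optimistic item by
$$r_t(i)=\min\Big\{1,\frac{B_m}{\max\{n_t(i),1\}}\Big\},\qquad O_t(u)=\arg\max_i\big[\hat q_m(u,i)+\Gamma r_t(i)\big].$$
2. If $t=1$ or $Y_{t-1}=0$, display $O_t(u_t)$.
3. Otherwise let $k=I_{t-1}$, and call this round the *probe of* $(k,n_t(k))$. Define
$$\sigma(u)=s_m(k)+s_m(\hat\pi_m(u))+\varepsilon,\qquad a(u)=\frac{\sigma(u)}{2\big(\sigma(u)+\hat\Delta_m(u,k)\big)}.$$
Draw $X\sim\mathrm{Bernoulli}(a(u_t))$. Display $k$ if $X=1$, and $O_t(u_t)$ otherwise.

Each positive count that an item reaches receives exactly one probe. The user in that probe is a fresh draw from $P$, however selectively the item is recommended in other rounds.

**The tests.** Fix a scale $N$, a set $S\subseteq[K]$ and an ordered pair $(q,q')$ from $\mathcal Q$. Call a user $u$ *disputed* if $j(u):=\pi_q(u)$ lies in $S$ and some $i\in S$ satisfies
$$\Delta^q(u,i)>L\big(\Delta^{q'}(u,i)+b(N)/N+\varepsilon\big).\tag{1}$$
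Let $i(u)$ be such an item with the largest $\Delta^q(u,i)$, and put $d(u)=\Delta^q(u,i(u))$. Put $d(u)=0$ for undisputed users.

The probe of $(k,n)$, with user $u$, coin $X$ and click $Y$, receives the score
$$\xi_{k,n}=\frac{XY}{a(u)}\big(\mathbf 1\{j(u)=k\}-\mathbf 1\{i(u)=k\}\big)-\frac\alpha2\,d(u)\,\mathbf 1\{i(u)=k\}$$
if $u$ is disputed, and $\xi_{k,n}=0$ otherwise. For $S=S_{m,N}$, define
$$Z_{m,N}(q,q')=\frac2N\sum_{k\in S}\ \sum_{N/2\le n<N}\xi_{k,n}.$$
All these probes precede epoch $m$. Large values favor $q$ over $q'$. We call $q$ *admissible* if, for every scale $N$ and every $q'\in\mathcal Q$,
$$Z_{m,N}(q,q')\ge-\tau_m/b(N)\qquad\text{and}\qquad Z_{m,N}(q',q)\le\tau_m/b(N).$$

The following guarantee is proved in Appendix B.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies for all $T\ge1$*
$$\mathrm{Reg}(T)\le C\left[\frac{K\,b(T)\log(2T)+\log(2/\delta)}{\alpha^3p}+\frac{TH\log^4(2T)}{\alpha^4\,b(b(T))}+\frac{\varepsilon T}{\alpha}\right],$$
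*where $H=K+\log(2T|\mathcal Q|/\delta)$ and $C$ is universal.*

The last term is unavoidable for $\varepsilon\le\alpha$. Two items may have identical click probabilities and a quality gap of $\varepsilon/\alpha$, with the better one unknown. Every ranker then has expected regret at least $\varepsilon T/(2\alpha)$ in one of the two cases.

### 4.3 The Attainable Rates

Here $\varepsilon=0$, and $\tilde O$ hides logarithmic factors and the dependence on $\alpha$ and $p$.

**Corollary 3 (Known horizon).** *Under Assumptions 1 and 2 with $\varepsilon=0$, the constant budget $b\equiv\sqrt{HT/K}$ gives, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=\tilde O\Big(\sqrt{KT\big(K+\log(|\mathcal Q|/\delta)\big)}\Big).$$

*Proof.* If $H\le T$, substitute $b$ in Theorem 2. Otherwise $\mathrm{Reg}(T)\le T\le\sqrt{KHT}$. ∎

Agarwal et al. [2012, Theorem 5.1] prove that realizable contextual bandits have worst-case expected regret $\Omega(\sqrt{KT\log|\mathcal Q|/\log K})$, in the range where this quantity is $O(T)$. Their instances have Bernoulli rewards with means at least $1/2$, so they belong to our model with $F_i(u,n)=q^*(u,i)$. Hence, for $\log|\mathcal Q|\ge K$ and fixed $\alpha,p$, arbitrary anonymous bias changes the minimax regret by at most logarithmic factors.

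Call a profile $R$ *attainable* if for all $K,\alpha,p$ there are constants $C_1,C_2$ with the following property. For every finite $\mathcal Q$, a single ranker satisfies
$$\Pr\big(\mathrm{Reg}(T)\le C_1R(T)\log^{C_2}(2T|\mathcal Q|)\big)\ge19/20$$
for every $T$ and every instance obeying Assumptions 1 and 2 with $\varepsilon=0$.

**Corollary 4 (Characterization).** *A profile $R$ is attainable if and only if there are constants $C_3,C_4$ such that*
$$R(T)\,R(R(T))\ \ge\ \frac{T}{C_3\log^{C_4}(2T)}\qquad\text{for all integers }T\ge1.$$
*In particular, $T^a$ with $a\in[0,1]$ is attainable if and only if $a\ge(\sqrt5-1)/2$. The condition is necessary already for three items and monotone logit instances.*

*Proof.* For sufficiency, apply Theorem 2 with $b=R$ and $\delta=1/20$.

For necessity, fix $T$ and let $A=\max\{1,C_1\log^{C_2}(2T^2)\}$. An attaining ranker meets the profile $AR$ at all $t\le T$ for every class of size at most $T$. Theorem 1 gives
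$$cT\le AR(T)\cdot AR\big(AR(T)\big)\le A^3R(T)R(R(T)).$$
For $R(T)=T^a$, the condition reads $a+a^2\ge1$. ∎

## 5 Competition within a Slate

Now let the ranker display an ordered slate of *at most* $M\le K$ distinct items. The user selects the item $i$ in position $m$ with probability proportional to
$$\exp\big(q^*(u,i)+\beta(u,n_t(i))+\kappa_m\big),$$
and selects nothing with probability proportional to $1$. The popularity bias $\beta$ and the position biases $\kappa_m$ are unknown and take values in $[-1,1]$. The regret in a round is the total quality of the user's $M$ best items minus the total quality displayed.

An item's click rate now depends on the popularity of its neighbor as well. Displaying it alone removes this dependence but wastes a slot. The next theorem, proved in Appendix C, shows that for $M=2$ no ranker can improve on the resulting rate.

**Theorem 5 (Slates).** *In this model:*

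*(a) For a known horizon $T$, some ranker has expected regret $O\big((MK^2\log(2|\mathcal Q|))^{1/3}T^{2/3}+MK\big)$.*

*(b) For $M=2$, $K=4$ and all large $T$, there are a user distribution and a class with $|\mathcal Q|=2$ for which every ranker has expected regret $\Omega(T^{2/3})$ on some instance with $\kappa=0$ and $\beta(u,\cdot)$ nondecreasing.*

## 6 Related Work

**Popularity bias.** The closest work is Tennenholtz et al. [2023], from which we take the question and the additive choice model. Their positive result allows item-dependent bias but needs saturation and a parametric form. Ours needs neither but requires anonymity, so neither set of assumptions contains the other. User-dependent attitudes to popularity are studied empirically by Abdollahpouri et al. [2021].

**Bandits with self-reinforcing feedback.** Shah et al. [2018] equalize success counts during exploration in bandits with positive externalities. Faw et al. [2025] use elimination when feedback is scaled by an unknown function of an arm's share of pulls. They assume a known horizon and note that doubling does not apply. Balancing arms to cancel a common bias is thus an established idea. Both models have a single best arm and no observed contexts. Comparing subjects with equally many past events, at different times, also goes back to Prentice et al. [1981].

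**Contextual bandits.** Our probe probabilities are a form of inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022]. Controlling variance inductively through estimated gaps follows Agarwal et al. [2014]. Our tests resemble the pairwise selection rules of Devroye and Lugosi [2001]. Semiparametric bandits [Krishnamurthy et al., 2018] allow a confounder shared by all actions within a round. Here the items' biases differ within a round and are caused by earlier actions.

**Unknown horizons.** Restarting usually preserves a polynomial regret rate [Besson and Kaufmann, 2018]. It can fail in rising bandits, where the best arm depends on the horizon [Amichay and Mansour, 2025]. Our benchmark does not depend on the horizon, and the obstacle is that some observations cease to be available. The flattening of logit responses used in Theorem 1 is classical [Gail et al., 1984].

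## 7 Conclusion

With one slot and i.i.d. users, anonymous popularity bias can be overcome without being modeled. For a known horizon the rate remains $\sqrt T$. Across horizons, the cost is governed by the product $R(T)R(R(T))$, because an item's early counts offer comparisons that cannot be made later.

Several limitations remain. Algorithm 1 enumerates pairs from $\mathcal Q$, so it is impractical for large classes. Corollary 3 need not be tight when $\log|\mathcal Q|<K$, and Corollary 4 does not determine the dependence on $K$. The slate lower bound is proved only for $M=2$, and the slate upper bound uses slates of length one. We also do not address click-weighted welfare when the bias never saturates.

## Appendix A: Proof of Theorem 1

Auxiliary notation is local to each appendix.

**Parameters.** By strict concavity of $z$ on $[0,\infty)$, there is $\gamma>0$ with
$$z(3/4-2\gamma)=\tfrac12\big(z(0)+z(3/2)\big).\tag{2}$$
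Numerically, $\gamma\approx0.046$. Put
$$r=R(T),\qquad n_0=\lfloor r/\gamma\rfloor+1,\qquad t_1=3200n_0,\qquad J=\lceil400R(t_1)\rceil.$$
Since $t_1=O(r)$, we have $Jn_0=O(rR(r))$. For a small enough universal $c$, the hypothesis therefore gives $T\ge800Jn_0$. In particular, $t_1\le T$ and $2J+1\le T$.

**Instances.** Call the items *default*, *hit* and *niche*, and list qualities in that order. Type $0$ has mass $1/2$ and qualities $(0,1,0)$. Types $1,\dots,J$ each have mass $1/(2J)$.

- In $\nu_0$, all types $k\ge1$ have qualities $(1/4,0,0)$. The bias is $-1$ for $n<n_0$ and $-1/4$ for $n\ge n_0$.
- The model $\nu_k^-$ differs from $\nu_0$ only in that type $k$ has qualities $(1/4,\,1-2\gamma,\,1-\gamma)$.
- In $\nu_k^+$, type $k$ has qualities $(1/4,\,1,\,1-\gamma)$. Its bias for $n\ge n_0$ is $-1$ or $1/2$, according to a hidden fair coin. Everything else is as in $\nu_0$.

These models use $2J+1$ quality functions, and all biases are nondecreasing. We treat $\nu_k^+$ as an averaged model in the sense of Lemma 9. For a user of type $k$:

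1. The default has the same click probability in all three models. At counts $n\ge n_0$ this follows from $\frac12(z(-3/4)+z(3/4))=z(0)$.
2. The niche at counts below $n_0$ has the same click probability in $\nu_k^+$ and $\nu_k^-$.
3. The hit at counts at least $n_0$ has the same click probability in $\nu_k^+$ and $\nu_k^-$, by (2).

Suppose a ranker has $\Pr(\mathrm{Reg}(t)>R(t))\le0.05$ on every monotone logit instance and for every $t\le T$. By Lemma 9, this probability is at most $0.06$ in $\nu_k^+$. We will use Chebyshev's inequality in the following form: a binomial variable with mean at least $400$ falls below half its mean with probability at most $0.01$.

**Some type is missed early.** Work in $\nu_0$. Generate each click by comparing an independent uniform variable with the click probability. With probability at least $0.99$, at least $200n_0$ of the first $t_1$ rounds have a type-0 user and a uniform variable below $1/4$. The hit is clicked whenever it is displayed in such a round.

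If $\mathrm{Reg}(t_1)\le R(t_1)\le r$, at most $r\le n_0$ of those rounds display another item. The hit then has at least $n_0$ clicks. On the same event, at most $4R(t_1)\le J/100$ of the types $k\ge1$ have seen anything other than the default.

By averaging over types, there is a $k$ for which the event
$$E_1=\{\text{after }t_1\text{ rounds, the hit has at least }n_0\text{ clicks and type }k\text{ has seen only the default}\}$$
has probability at least $0.93$ in $\nu_0$. By property 1, it has the same probability in $\nu_k^+$.

**The omission cannot be repaired.** In $\nu_k^+$ the niche is suboptimal by at least $\gamma$ for every user. If $\mathrm{Reg}(T)\le r$, it is displayed fewer than $n_0$ times. The number of type-$k$ arrivals has mean $T/(2J)\ge400n_0$.

Let $E_2$ be the event that $E_1$ holds, the niche is displayed fewer than $n_0$ times in $T$ rounds, and type $k$ arrives at least $200n_0$ times. Its probability in $\nu_k^+$ is at least $0.93-0.06-0.01=0.86$.

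On $E_2$, every display to type $k$ is covered by properties 1–3. Each history in $E_2$ therefore has the same likelihood in $\nu_k^+$ and $\nu_k^-$. So $E_2$ has probability at least $0.86$ in $\nu_k^-$.

In $\nu_k^-$, however, the niche is the best item for type $k$ by a margin of $\gamma$. On $E_2$ the regret is at least $199n_0\gamma>r$. This contradicts the assumed guarantee. ∎

## Appendix B: Proof of Theorem 2

Write $\mathbb E_u$ for integration over a fresh user with the history held fixed.

Let $e_{m,N}(u)$ be the sum of the two values of $d(u)$ for the pairs $(\hat q_m,q^*)$ and $(q^*,\hat q_m)$, both taken at scale $N$ with $S=S_{m,N}$. Put $e_{m,1}=0$. For every $u$ and $i$,
$$\hat\Delta_m(u,i)\le L\big(\Delta^*(u,i)+s_m(i)+s_m(\hat\pi_m(u))+\varepsilon\big)+e_{m,N}(u),\tag{3}$$
$$\Delta^*(u,i)\le L\big(\hat\Delta_m(u,i)+s_m(i)+s_m(\pi^*(u))+\varepsilon\big)+e_{m,N}(u).\tag{4}$$
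In each inequality, $N$ is the smaller value of $N_m$ for the two items that appear. If $N\le B_m$, one of the $s_m$ terms equals $1$ and the inequality is trivial. Otherwise it follows from the definition of $d$ and from $b(N)/N\le B_m/N$.

Define $\theta=1/(8L)$, $\eta_m=32\tau_m/\alpha$, and
$$\Phi_m(u)=\max_i\big[s_m(i)-\theta\Delta^*(u,i)\big],\qquad h_m(u)=\Phi_m(u)+\varepsilon+\sum_{N>B_m}e_{m,N}(u),$$
where the sum is over the scales of epoch $m$. Note that $0\le\Phi_m\le1$.

We derive the theorem from Lemmas 6 and 7, which are proved below. Put $\ell=\log(6/\delta)$. We work on the event of Lemma 6 and on the events from three applications of Lemma 8(ii). Together they have probability at least $1-\delta$.

Fix $T$ and let $\bar m$ be its epoch. All sums below run through the end of that epoch, and $\mathrm{Reg}$ denotes $\mathrm{Reg}(2^{\bar m}-1)\ge\mathrm{Reg}(T)$.

**Step 1: the total bonus is small.** Let $\psi_t(u)=r_t(O_t(u))$ and $\Psi=\sum_t\mathbb E_u\psi_t$. The optimistic item is displayed with probability at least $1/2$. Hence the variable $\mathbf 1\{I_t=O_t(u_t)\}\,Y_t\,\psi_t(u_t)\in[0,1]$ has conditional mean at least $(p/2)\mathbb E_u\psi_t$.

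Each item is clicked at most once at each count. The sum of these variables is therefore at most
$$\sum_tY_t\,r_t(I_t)\le KB_{\bar m}(\bar m+2).$$
Lemma 8(ii) gives
$$\Psi\le\frac4p\big(KB_{\bar m}(\bar m+2)+\ell\big).\tag{5}$$

**Step 2: counts keep up with demand.** For $t$ in epoch $m$, the definition of $O_t$ gives
$$r_t(i)\le\psi_t(u)+\hat\Delta_m(u,i)/\Gamma,\qquad \hat\Delta_m(u,O_t(u))\le\Gamma\psi_t(u).\tag{6}$$
Counts only increase, $B_{m+1}\le2B_m$, and rounding to a power of two loses a factor of at most $2$. Thus $s_{m+1}(i)\le4r_t(i)$. Combining this with (6), Lemma 7(c) and $\Gamma=64L^2$ gives
$$s_{m+1}(i)\le4\psi_t(u)+\theta\Delta^*(u,i)+h_m(u)/16 .$$
Therefore $\Phi_{m+1}\le4\psi_t+h_m/16$ pointwise.

Put
$$x_m=2^{m-1}\mathbb E_uh_m,\qquad y_m=2^{m-1}\big(\varepsilon+m\eta_m/b(B_m)\big).$$
Lemma 6 gives $x_m\le2^{m-1}\mathbb E_u\Phi_m+y_m$. Summing the pointwise bound over the $2^{m-1}$ rounds of epoch $m$ yields
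$$x_{m+1}\le8\sum_{t\in\text{epoch }m}\mathbb E_u\psi_t+\frac{x_m}8+y_{m+1}.$$
Since $x_1\le1+y_1$, it follows that
$$\sum_mx_m\le2\Big(1+8\Psi+\sum_my_m\Big).\tag{7}$$

**Step 3: the regret.** By Lemma 7(a) and (6),
$$\Delta^*(u,O_t(u))\le2L\Gamma\psi_t(u)+4Lh_m(u).$$
In a probe of item $k$ we have $a\le1/2$ and $a\hat\Delta_m(u,k)\le\sigma/2$. Lemma 7(b) gives $\sigma\le s_m(k)+3h_m$. Applying Lemma 7(a) again,
$$a(u)\Delta^*(u,k)\le Ls_m(k)+5Lh_m(u).$$
The conditional expected regret of round $t$ is thus at most $2L\Gamma\,\mathbb E_u\psi_t+9L\,\mathbb E_uh_m$, plus $Ls_m(I_{t-1})$ if the round is a probe.

For the first round of an epoch, use $s_m\le1$. For the other rounds, use
$$s_m(I_{t-1})\le\Phi_m(u_{t-1})+\theta\Delta^*(u_{t-1},I_{t-1}).$$
Let $m(t)$ denote the epoch of round $t$. Lemma 8(ii) gives $\sum_t\Phi_{m(t)}(u_t)\le2\sum_mx_m+\ell$. A last application of that lemma, to the regret itself, yields
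$$\mathrm{Reg}\le4L\Gamma\Psi+18L\sum_mx_m+2L\Big(\bar m+2\sum_mx_m+\ell\Big)+\tfrac14\mathrm{Reg}+\ell .$$
By (7),
$$\mathrm{Reg}=O\Big(L^3\Psi+L\sum_my_m+L\bar m+L\ell\Big).$$

The function $x/b(b(x))$ is nondecreasing, since it is the product of $x/b(x)$ and $b(x)/b(b(x))$. As $T<2^{\bar m}\le2T$,
$$\sum_my_m\le2\varepsilon T+\frac{2T\,\bar m^2\eta_{\bar m}}{b(b(T))}.$$
Finally, $\eta_{\bar m}=O(\bar m^2H/\alpha^3)$, $B_{\bar m}\le2b(T)$ and $\bar m=O(\log 2T)$. Together with (5), these bounds prove the theorem. ∎

**Lemma 6 (Estimation).** *With probability at least $1-\delta/2$, for every epoch $m$ and scale $N$,*
$$\mathbb E_ue_{m,N}\le\eta_m/b(N).$$

*Proof.* Fix $m$, $N$, a deterministic set $S$, and a pair $(q,q')$ of which one member is $q^*$. Let $A$ be the set of disputed users, and put
$$\rho=b(N)/N,\qquad G=\mathbb E_u\big[\mathbf 1_A\big(d(u)+\Delta^*(u,j(u))\big)\big].$$
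If $\rho\ge1$, then $A$ is empty and all scores vanish. Assume $\rho<1$. On $A$ we have $d>L\rho$ and $\Delta^*(u,i(u))\le d$.

*Means.* Whether a round is the probe of $(k,n)$ is known before its user arrives. Given the past, the mean of $\xi_{k,n}$ is therefore a deterministic number $\mu_{k,n}$, independent of when the probe occurs. For each $n$,
$$\sum_{k\in S}\mu_{k,n}=\mathbb E_u\Big[\mathbf 1_A\Big(F_{j(u)}(u,n)-F_{i(u)}(u,n)-\frac{\alpha d(u)}2\Big)\Big].\tag{8}$$

If $q=q^*$, Assumption 2 gives $F_j-F_i\ge\alpha d-\varepsilon$, and (1) gives $\varepsilon\le\alpha d/4$. So (8) is at least $\alpha G/4$.

If $q'=q^*$, Assumption 2 gives
$$F_j-F_i\le\Delta^*(u,i)-\alpha\Delta^*(u,j)+\varepsilon,$$
whichever of the two items is better. By (1), $\Delta^*(u,i)+\varepsilon\le\alpha d/4$. So (8) is at most $-\alpha G/4$.

*Concentration.* Consider a probe of $(k,n)$, with $N/2\le n<N$, in an epoch $m'<m$. Since $n<2^{m'}$, we have $N\le2^{m'}$ and $B_{m'}\ge b(N)$. With $N'=\min\{N_{m'}(k),N_{m'}(\hat\pi_{m'}(u))\}\le N$, it follows that
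$$\sigma(u)\ge\min\{1,b(N)/N'\}\ge\rho.\tag{9}$$
Hence $1/a\le4/\rho$ and $|\xi_{k,n}-\mu_{k,n}|\le6/\rho$.

Sum $(2/N)(\xi_{k,n}-\mu_{k,n})$ over the probes with $k\in S$ and $N/2\le n<N$ that occur before epoch $m$. This is a martingale in the round index, with increments at most $12/b(N)$ in absolute value. Let $V$ be the sum of its conditional variances.

Apply Lemma 8(i) with $\lambda=\alpha^2b(N)/(2^{11}m^2)$. Except with probability $2e^{-H_m}$, the martingale has absolute value at most
$$\lambda V+\frac{\tau_m}{2b(N)}.\tag{10}$$
For each $m$ there are at most $2m2^K|\mathcal Q|$ choices of $(N,S,q,q')$. The total failure probability is at most $\sum_m\delta/(4m^2)<\delta/2$. On the remaining event, (10) holds in particular for the random set $S=S_{m,N}$, whose probes are all complete. We now use that set and argue by induction on $m$. Epoch 1 has no scales.

*Variance.* We have $1/a=2+2\hat\Delta_{m'}(u,k)/\sigma$. If $\sigma\ge1$, this is at most $4$. Otherwise (9) gives $\sigma\ge b(N)/N'$, and we apply (3). In both cases,
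$$\frac1{a(u)}\le3L+\frac{2L\Delta^*(u,k)}\rho+2g_{m'}(u),\qquad g_{m'}(u):=\sum_{N''\le N}\frac{N''e_{m',N''}(u)}{b(N)},$$
where the sum is over scales of epoch $m'$. The induction hypothesis and the monotonicity of $x/b(x)$ give
$$\mathbb E_ug_{m'}\le\frac{m\,\eta_mN}{b(N)^2}.$$

Given the past and $u$, the second moment of $\xi_{k,n}$ is at most $3/a(u)$. It is zero unless $u\in A$ and $k\in\{i(u),j(u)\}$. For each $n$, a disputed user thus contributes to only two items. Consequently,
$$V\le\frac6N\,\mathbb E_u\Big[\mathbf 1_A\Big(6L+\frac{2L\big(d+\Delta^*(u,j(u))\big)}\rho+4\sum_{m'<m}g_{m'}\Big)\Big].$$
On $A$ we have $6L\le6d/\rho\le2Ld/\rho$, so
$$V\le\frac{24LG}{b(N)}+\frac{24m^2\eta_m}{b(N)^2}.$$
Substituting the values of $\lambda$, $L$ and $\eta_m$ gives $\lambda V\le\alpha G/8+\tau_m/(2b(N))$.

*Conclusion.* Combine this with (8) and (10). For every $q\in\mathcal Q$, with $G$ computed for the pair in question,
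$$Z_{m,N}(q^*,q)\ge\frac{\alpha G}8-\frac{\tau_m}{b(N)},\qquad Z_{m,N}(q,q^*)\le-\frac{\alpha G}8+\frac{\tau_m}{b(N)}.$$
So $q^*$ is admissible, and the algorithm chooses an admissible $\hat q_m$. Its two admissibility inequalities against $q^*$ give $G\le16\tau_m/(\alpha b(N))$ for both orders of the pair. Since $\mathbb E_ud\le G$, adding the two bounds completes the induction. ∎

**Lemma 7 (Comparison of gaps).** *For all $m,u,i$:*

*(a)* $\Delta^*(u,i)\le2L\big(\hat\Delta_m(u,i)+2h_m(u)\big)$;

*(b)* $s_m(\hat\pi_m(u))\le2h_m(u)$;

*(c)* $\hat\Delta_m(u,i)\le2L\Delta^*(u,i)+3Lh_m(u)$.

*Proof.* Suppose some item has $N_m(i)\le B_m$. Then $\Phi_m\ge1-\theta\ge1/2$ everywhere, and the claims hold because their left sides are at most $1$.

Otherwise, the terms $e_{m,N}$ in (3) and (4) are among those included in $h_m$. By definition, $s_m(i)\le\Phi_m+\theta\Delta^*(u,i)$ and $s_m(\pi^*(u))\le\Phi_m$. Inequality (4) gives
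$$\Delta^*(u,i)\le L\hat\Delta_m(u,i)+2Lh_m+\Delta^*(u,i)/8,$$
which implies (a). Taking $i=\hat\pi_m(u)$ in (a) gives $s_m(\hat\pi_m(u))\le\Phi_m+4L\theta h_m\le2h_m$, which is (b). Substituting these bounds on $s_m$ in (3) gives (c). ∎

## Appendix C: Proof of Theorem 5

### C.1 Upper Bound

Display each item alone, in turn, until it has $N$ clicks. An item shown alone has a logistic click probability with argument in $[-2,3]$. This probability is at least $1/10$, and its derivative in quality is at least $1/25$. The exploration phase therefore has expected regret at most $10MKN$.

For each item $i$ and count $0\le n<N$, record the user $u_{i,n}$ and the click $Y_{i,n}$ from the first display at that count. For the analysis, let this phase run to completion even if it passes round $T$. The recorded pairs are independent. Let $S_q(u)$ be the set of the $M$ best items under $q$, and define
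$$V(q)=\frac1N\sum_{i,n}Y_{i,n}\mathbf 1\{i\in S_q(u_{i,n})\}.$$
In the remaining rounds, display $S_{\hat q}(u)$, where $\hat q$ maximizes $V$.

Pair the items of $S_{q^*}(u)\setminus S_q(u)$ with those of $S_q(u)\setminus S_{q^*}(u)$. The first item in each pair has at least the quality of the second. Comparing them at each count shows that the expected one-round regret of $S_q$ is at most $25\,(\mathbb EV(q^*)-\mathbb EV(q))$.

Hoeffding's lemma gives
$$\mathbb E\max_q|V(q)-\mathbb EV(q)|\le\sqrt{K\log(2|\mathcal Q|)/(2N)}.$$
The total expected regret is therefore $O\big(MKN+T\sqrt{K\log(2|\mathcal Q|)/N}\big)$. Taking $N=\lceil(T/M)^{2/3}(\log(2|\mathcal Q|)/K)^{1/3}\rceil$ proves (a). ∎

### C.2 Lower Bound

We construct two models that agree exactly on inexpensive slates whenever the counts have the ratios forced by low regret.

**Instances.** Let $\eta=T^{-1/3}$, $\Lambda=1600$, $\mu_B=1/(80\Lambda)$ and $\mu_C=1/(40\Lambda^3)$. There are three types:

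| Type | Mass | Qualities of items 1, 2, 3, 4 |
|---|---|---|
| A | $1-\mu_B-\mu_C$ | $(1,1,0,0)$ |
| B | $\mu_B$ | $(1,0,1,0)$ |
| C | $\mu_C$ | $(1,\,0,\,1/2\pm\eta,\,1/2)$ |

The sign distinguishes the models $\nu^+$ and $\nu^-$.

Put $J=1+\lfloor\log_\Lambda T\rfloor$ and $h=1/(4J)$. Define the *tier* of a count by
$$\ell(n)=\min\{J-1,\lfloor\log_\Lambda\max(n,1)\rfloor\}.$$
A user has hidden traits $w\in\{0,1\}$ and $x_0,\dots,x_{J-1}\in\{-1,1\}$, and has bias
$$\beta(u,n)=w/2+h\big(2\ell(n)+1+x_{\ell(n)}\big).$$
This lies in $[0,1]$ and is nondecreasing in $n$. Each displayed item is selected with probability at least $1/10$, and no selection has probability at least $1/16$.

The traits are uniform, except for type C in $\nu^-$. There, their density with respect to the uniform law is
$$1+\sum_{\ell-\ell'\in\{1,2\}}\theta_{w,\ell,\ell'}\,x_\ell x_{\ell'}.\tag{11}$$
We use the averaged models of Lemma 9.

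**Matching the choice probabilities.** Let $\mathbf z(a,b)=(e^a,e^b)/(1+e^a+e^b)$. Suppose type C sees items 1 and 3 in tiers $\ell$ and $\ell'$, where $\ell-\ell'\in\{1,2\}$. Under uniform traits, lowering the quality of item 3 by $2\eta$ changes the two selection probabilities by $O(\eta)$. By orthogonality, (11) changes them further by $\frac12\sum_w\theta_{w,\ell,\ell'}\mathbf v_w$, where
$$\mathbf v_w=\mathbb E\big[xx'\,\mathbf z(a+w/2+hx,\ b+w/2+hx')\big].$$
Here $x,x'$ are independent uniform signs, $a=1+h(2\ell+1)$, and $b=1/2-\eta+h(2\ell'+1)$. Taylor's theorem gives
$$\mathbf v_w=h^2\big(\partial_a\partial_b\mathbf z(a+w/2,b+w/2)+O(h)\big).$$

Direct differentiation gives $\partial_a\partial_b\mathbf z=-z_1z_2\,(1-2z_1,\,1-2z_2)$. At the point above, this is a multiple of
$$(1-y_w,\ 1+y_w),\qquad y_w=e^{w/2}(e^a-e^b),$$
with a multiplier bounded away from zero. The determinant of these two vectors is $2(y_1-y_0)$. It is bounded away from zero because $a-b\ge1/2$.

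For large $T$, we can therefore choose $\theta_{0,\ell,\ell'}$ and $\theta_{1,\ell,\ell'}$ of size $O(\eta/h^2)$ to cancel the change exactly. The density (11) is then positive, since $J\eta/h^2\to0$.

On any slate and at any counts, (11) changes the choice probabilities by $O(h^2\max|\theta|)=O(\eta)$. So every round contributes $O(\eta^2)$ to the KL divergence between the models. The contribution is zero for types A and B. It is also zero for type C with slate $\{1,3\}$ or $\{1,4\}$, provided that
$$\ell(n_t(1))-\ell(n_t(3))\in\{1,2\}\qquad\text{and}\qquad\ell(n_t(1))-\ell(n_t(4))\ge3.\tag{12}$$

**Low regret forces (12).** Let $r=cT^{2/3}$ for a small constant $c\le\mu_C/4$. Suppose a ranker has $\mathrm{Reg}(T)\le r$ with probability at least $0.95$ on all instances. By Lemma 9, this probability is at least $0.94$ in each averaged model.

Call a round *wasteful* unless its slate is $\{1,2\}$ for A, $\{1,3\}$ for B, or one of $\{1,3\}$ and $\{1,4\}$ for C. A wasteful round costs at least $1/2$. On $\{\mathrm{Reg}(T)\le r\}$ there are thus at most $2r$ of them.

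By the Azuma–Hoeffding inequality, with probability $1-o(1)$, all arrival counts and click counts stay within $O(\sqrt{T\log T})=o(r)$ of their sums of conditional means, for all $t\le T$. Let $t_0=C_0r$, where $C_0$ is a large constant independent of $c$. On these events, for $t_0\le t\le T$,
$$t/20\le n_t(1)\le t,\qquad \mu_Bt/20\le n_t(3)\le4\mu_Bt,\qquad n_t(4)\le2\mu_Ct.$$
Hence $n_t(1)/n_t(3)\in[\Lambda,\Lambda^2]$ and $n_t(1)/\max\{n_t(4),1\}\ge\Lambda^3$ for large $T$. These bounds imply (12).

**Change of measure.** Stop the process before round $t$ if more than $2r$ wasteful rounds have occurred, or if $t\ge t_0$ and (12) fails. By the chain rule, the KL divergence between the stopped histories is
$$O\big(\eta^2(t_0+2r+1)\big)=O(c).$$
For small $c$, Pinsker's inequality bounds their total variation distance by $0.1$.

Let $E$ be the event that the process is not stopped and type C sees $\{1,3\}$ at least $\mu_CT/2$ times. In $\nu^+$, every other slate costs type C at least $\eta$. Regret at most $r$ permits at most $r/\eta=cT\le\mu_CT/4$ such displays. Thus $E$ has probability at least $0.9$ in $\nu^+$ for large $T$, and at least $0.8$ in $\nu^-$.

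In $\nu^-$, the regret on $E$ is at least $\eta\mu_CT/2>r$, a contradiction. Some instance therefore has regret greater than $cT^{2/3}$ with probability greater than $0.05$. This proves (b). ∎

## Appendix D: Useful Lemmas

Part (i) of the next lemma is a standard form of Freedman's inequality [Beygelzimer et al., 2011]. Write $\mathbb E_{t-1}$ for expectation given the past.

**Lemma 8 (Concentration).**

*(i) If $X_t$ are martingale differences with $|X_t|\le1/\lambda$, then with probability at least $1-2e^{-H}$, for all $T$,*
$$\Big|\sum_{t\le T}X_t\Big|\le\lambda\sum_{t\le T}\mathbb E_{t-1}X_t^2+H/\lambda.$$

*(ii) If $X_t\in[0,1]$ are adapted, then each of the following holds for all $T$ with probability at least $1-e^{-\ell}$:*
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\mathbb E_{t-1}X_t+\ell,\qquad \sum_{t\le T}\mathbb E_{t-1}X_t\le2\sum_{t\le T}X_t+2\ell.$$

*Proof.* We have $e^x\le1+x+x^2$ on $[-1,1]$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply Ville's maximal inequality to the exponential supermartingales given by these bounds. ∎

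**Lemma 9 (Hidden traits).** *Let users be pairs consisting of a type and an independent uniform label in $\{1,\dots,100T^2\}$. Suppose quality depends only on the type, and a trait with a type-dependent law determines $\beta(u,\cdot)$. In the* averaged model*, a new unobserved trait is drawn in every round.*

*Fix $t\le T$ and $x\ge0$. If a ranker has $\Pr(\mathrm{Reg}(t)>x)\le0.05$ on every instance obtained by fixing one trait for each user, then this probability is at most $0.06$ in the averaged model.*

*Proof.* Assign traits to all users independently at the start. The bound $0.05$ holds after averaging over this assignment. The resulting process can be coupled with the averaged model until some label repeats. A repeat within $T$ rounds has probability at most $\binom T2/(100T^2)<0.01$. ∎
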